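# Consistency of Safety-Margin Decisions with Limited Observations: A Short Proof by Monotone Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Perrin, Reygner and Chabridon certify a system when an estimate of its probability of failure, increased by a safety margin, stays below an acceptable risk. This decision is asymptotically correct if the estimator is uniformly consistent and the true probability differs from the acceptable risk. The main step of their analysis is the uniform consistency of a moment estimator for exact generalized Pareto tails, with known location and with parameters in a compact box whose shapes are below $1/4$. This note gives a simpler proof. When all the models are generated from a single sample, the three empirical moments are nondecreasing in the parameters, and the ordinary law of large numbers is enough. No fourth moment, variance bound or uniform modulus of continuity is needed for this step. The same argument covers every compact parameter set with shapes at most $1/2$, a constant that cannot be increased in general. The other consistency statements of the framework are also proved.

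*Keywords:* Probability of Failure, Safety Margins, Uniform Consistency, Generalized Pareto Distribution, Coupling

## 1. Introduction

Consider a system described by a measurable function $y$ of a random input $\boldsymbol X\in\mathbb X\subset\mathbb R^d$, which fails when $y(\boldsymbol X)\leqslant s^\star$. An input distribution $\mu$ leads to the probability of failure

$$p(\mu):=\mathbb P_\mu\big(y(\boldsymbol X)\leqslant s^\star\big).$$

The true distribution $\mu_{\boldsymbol X}$ belongs to a given class $\mathcal P$ and is seen only through $n$ independent observations. From these, one must decide whether $p_{\mathrm f}:=p(\mu_{\boldsymbol X})$ is below an acceptable risk $\alpha$.

Perrin, Reygner and Chabridon [5] treat this question as a statistical test. Their main theoretical result is divided into four statements. Propositions 1 and 2 of their Section 2 reduce the consistency of the test to the uniform consistency of the estimator of $p_{\mathrm f}$. Their Proposition 3 establishes this property for a generalized Pareto fit of the output, and their Proposition 4 does so for resampling from a fitted input distribution, under a hypothesis on the fit. Most of the work lies in their Proposition 3, and this is the proof that we simplify.

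Two lines of earlier work are relevant:

- The first concerns the generalized Pareto distribution (GPD) [6] and its moment estimators [2]. The only proof of the uniform statement that we know, in [5, Appendix A.2], bounds the variances of the empirical moments and then passes to the estimator by uniform continuity. Variance bounds are also used in [7, Lemma D.1], for GPD samples whose shape tends to zero. General facts about convergence that is uniform over a model are reviewed in [3].
- The second concerns order. Enclosing an empirical mean between two others is the classical device behind the Glivenko–Cantelli and bracketing theorems [8, Chapter 19], and we borrow it. Stochastic ordering of moment estimators is studied in [4]. The integral form of the GPD quantiles that we use is standard in extreme value theory [1], and inverse-transform sampling appears in [5, Appendix B.1] as a simulation tool.

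Our contribution is to use this sampling formula as the proof. It makes the empirical moments monotone in all three parameters, so that a single sandwich replaces both uniform estimates of [5]. The restriction to shapes below $1/4$ then disappears with no additional work.

Section 2 recalls the decision criterion. Section 3 treats the two estimators, and Section 4 compares the two proofs. The proofs are gathered in Appendix A, and none of them relies on a result of [5].

**Notations.** We write $x_+=\max(x,0)$, with the conventions $1/0=+\infty$ and $1/(+\infty)=0$. Inequalities and limits between vectors are componentwise. Under $\mathbb P_\mu$, the observations $\boldsymbol X_1,\dots,\boldsymbol X_n$ are independent and identically distributed (i.i.d.) with distribution $\mu$, and $Y_i=y(\boldsymbol X_i)$. Estimators may use additional random draws. The strong law of large numbers is used in the following form: averages of i.i.d. nonnegative variables converge almost surely to their expectation, finite or not.

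## 2. Statistical formalism for the decision

Fix $\alpha,\beta\in(0,1)$ and an estimator $\widehat P_n$ of $p_{\mathrm f}$. The next two notions are those of [5].

**Decision Criterion 1.** *The system is certified when $\widehat P_n+c_n^*<\alpha$, where*

$$c_n^*:=\inf\Big\{c\in[0,\alpha]:\ \mathbb P_\mu\big(\widehat P_n+c<\alpha\big)\leqslant\beta\ \text{ for all }\mu\in\mathcal P\text{ with }p(\mu)\geqslant\alpha\Big\}.\tag{1}$$

**Definition 1 (Uniform consistency).** *We call $\widehat P_n$ uniformly consistent on $\mathcal P$ when, for every $\varepsilon>0$,*

$$e_n(\varepsilon):=\sup_{\mu\in\mathcal P}\mathbb P_\mu\big(|\widehat P_n-p(\mu)|\geqslant\varepsilon\big)\xrightarrow[n\to+\infty]{}0.$$

The following statement gathers Propositions 1 and 2 of [5, Section 2].

**Proposition 1** (see Appendix A.1 for the proof). *As $n\to+\infty$, the probability of certification under $\mathbb P_{\mu_{\boldsymbol X}}$ tends*

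1. *to $0$, if $p_{\mathrm f}>\alpha$ and $\widehat P_n\to p_{\mathrm f}$ in probability;*
2. *to $1$, if $p_{\mathrm f}<\alpha$ and $\widehat P_n$ is uniformly consistent on $\mathcal P$.*

## 3. Application to the two estimators

### 3.1. Parametric model for the tail of the output

#### 3.1.1. The parametric family

Fix a known location $\overline s\geqslant s^\star$ and set $t:=\overline s-s^\star$. For $z\geqslant0$, the GPD survival function is

$$G_{\sigma,\xi}(z):=\begin{cases}(1+\xi z/\sigma)_+^{-1/\xi}&\text{if }\xi\neq0,\\ e^{-z/\sigma}&\text{if }\xi=0.\end{cases}$$

Let $\mathbb W:=(0,+\infty)\times(-\infty,1)\times(0,1]$. We say that $\mu$ has *tail parameter* $\boldsymbol w=(\sigma,\xi,\rho)\in\mathbb W$ if

$$\mathbb P_\mu\big(\overline s-y(\boldsymbol X)\geqslant z\big)=\rho\,G_{\sigma,\xi}(z)\quad\text{for all }z\geqslant0.\tag{2}$$

This is the adapted GPD model of [5], where $\rho$ is written $p_{\overline s}$. The way in which the remaining mass is spread above $\overline s$ is arbitrary. Under Eq. (2),

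$$p(\mu)=\pi(\boldsymbol w):=\rho\,G_{\sigma,\xi}(t).$$

#### 3.1.2. The moment estimator

The estimator depends on the data through three averages:

$$\boldsymbol T_n:=\frac1n\sum_{i=1}^n\boldsymbol v(\overline s-Y_i),\qquad \boldsymbol v(z):=\mathbb 1_{\{z\geqslant0\}}\,(1,z,z^2).$$

Let $\mathcal D$ be the relatively open subset of $[0,1]\times[0,+\infty)\times[0,+\infty]$ formed by the triples $(a,b,c)$ with $a,b>0$ and $ac>b^2$. The method of moments is the continuous map $\Phi:\mathcal D\to\mathbb W$ given by

$$\Phi(a,b,c):=\Big(\frac{b\,(1+r)}{2a},\ \frac{1-r}{2},\ a\Big),\qquad r:=\frac{b^2}{ac-b^2},\tag{3}$$

and the estimator is

$$\widehat P_n:=\pi\big(\Phi(\boldsymbol T_n)\big).\tag{4}$$

For $(a,b,c)=\boldsymbol T_n$, the number $a$ is the proportion of outputs at or below $\overline s$, the ratio $b/a$ is their mean excess, and $r$ is the squared mean excess divided by their empirical variance. Hence Eq. (4) is exactly the estimator of [5, Eqs. (27)–(30)]. When $\boldsymbol T_n\notin\mathcal D$, the fit is undefined and we set $\widehat P_n=1$. Any other convention would do, as noted at the end of Appendix A.2.

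#### 3.1.3. Uniform consistency

**Proposition 2** (see Appendix A.2 for the proof). *Let $\mathcal W$ be a compact subset of $(0,+\infty)\times(-\infty,1/2]\times(0,1]$, and let $\mathcal P$ be the class of input distributions with a tail parameter in $\mathcal W$. Then the estimator (4) is uniformly consistent on $\mathcal P$.*

Proposition 3 of [5] is the special case where $\mathcal W$ is a box on which $\xi<1/4$.

**Remark 3.1.1.** *The constant $1/2$ cannot be increased in a statement valid for every $t$. For $1/2<\xi<1$, the strong law and Lemma A.1 below show that $\widehat P_n$ converges to $\rho\,(1+(1-\xi)t/\sigma)^{-2}$. For large $t$, this is strictly less than $\pi(\boldsymbol w)$, which is of order $t^{-1/\xi}$.*

### 3.2. Resampling from an estimated input distribution

Let now $\widehat\mu_n$ be an estimate of the input distribution. Let $\widehat P_{n,m}$ be the proportion of failures among $m$ points that are, conditionally on $\widehat\mu_n$, i.i.d. with distribution $\widehat\mu_n$. The assumption is the same as in [5, Section 4.2.2].

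**Hypothesis 1.** *The quantity $\eta_n:=\sup_{\mu\in\mathcal P}\mathbb E_\mu\big[(p(\widehat\mu_n)-p(\mu))^2\big]^{1/2}$ tends to $0$.*

**Proposition 3** (see Appendix A.3 for the proof). *For all $\varepsilon>0$ and $n,m\geqslant1$,*

$$\sup_{\mu\in\mathcal P}\mathbb P_\mu\big(|\widehat P_{n,m}-p(\mu)|\geqslant\varepsilon\big)\leqslant\frac1{\varepsilon^2}\Big(\frac1{2\sqrt m}+\eta_n\Big)^2.\tag{5}$$

*Under Hypothesis 1, this bound tends to $0$ as $n,m\to+\infty$, jointly or in either order.*

This gives Proposition 4 of [5]. In particular, under Hypothesis 1, our Proposition 1 applies to $\widehat P_{n,m_n}$ for every sequence $m_n\to+\infty$.

## 4. Conclusions and prospect

Both proofs of the generalized Pareto result start from the fact that the estimator is a function of three averages. They then differ as follows.

| Step | Proof in [5] | Present proof |
|---|---|---|
| GPD moments | Up to order four, bounded over $\mathcal W$ | Only the two that define the estimator |
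| Convergence of the averages | Variance computation and Chebyshev's inequality, uniformly over $\mathcal W$ | One sandwich and the ordinary strong law |
| Passage to the estimator | Uniform separation from the singular set, uniform continuity, splitting of the error event | Continuity at one point |
| Shapes covered, on compact sets | $\xi<1/4$ | $\xi\leqslant1/2$ |

In exchange, we use one integral formula and one extraction of a subsequence. The formula also yields the moments and the continuity of $\pi$, including at $\xi=0$ and at the end of the support, two facts that [5] uses without proof. The variance argument cannot reach the larger range, since the squared excess has no finite variance once $\xi\geqslant1/4$.

The arguments for our Propositions 1 and 3 were already short in [5], and we have only condensed them. The results concern the exact margin (1). Its numerical computation in [5, Section 4.1.4] relies on a stochastic monotonicity of $\widehat P_n$ itself, observed there numerically. That property differs from the monotonicity of $\boldsymbol T_n$, and it is neither used nor proved here.

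## A. Proofs

### A.1. Proof of Proposition 1

Since $c_n^*\geqslant0$, certification implies $\widehat P_n<\alpha$. This gives the first claim.

For the second, let $\delta=(\alpha-p_{\mathrm f})/2\in(0,\alpha]$. If $\mu\in\mathcal P$ and $p(\mu)\geqslant\alpha$, then $\mathbb P_\mu(\widehat P_n+\delta<\alpha)\leqslant e_n(\delta)$. For large $n$ we have $e_n(\delta)\leqslant\beta$, and hence $c_n^*\leqslant\delta$. A refusal to certify then forces $\widehat P_n\geqslant\alpha-\delta=p_{\mathrm f}+\delta$, which has probability at most $e_n(\delta)\to0$. □

### A.2. Proof of Proposition 2

Let $U$ be uniform on $(0,1)$. For $\boldsymbol w=(\sigma,\xi,\rho)\in\mathbb W$, set

$$Z(\boldsymbol w):=\sigma\int_1^{\rho/U}u^{\xi-1}\,\mathrm du.\tag{A.1}$$

The integral is oriented, so it is negative when $U>\rho$.

**Lemma A.1.** *On $\mathbb W$:*

*(a) the vector $\boldsymbol v(Z(\boldsymbol w))$ is nondecreasing in $\boldsymbol w$, for every value of $U$;*

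*(b) $\mathbb P(Z(\boldsymbol w)\geqslant z)=\rho\,G_{\sigma,\xi}(z)$ for all $z\geqslant0$, and $\pi$ is continuous;*

*(c) the mean of $\boldsymbol v(Z(\boldsymbol w))$ is the continuous, $\mathcal D$-valued function*

$$\boldsymbol\tau(\boldsymbol w):=\rho\,\Big(1,\ \frac{\sigma}{1-\xi},\ \frac{2\sigma^2}{(1-\xi)(1-2\xi)_+}\Big),$$

*and $\Phi(\boldsymbol\tau(\boldsymbol w))=\boldsymbol w$ whenever $\xi\leqslant1/2$.*

**Proof.** (a) The vector vanishes unless $\rho\geqslant U$. In that case the range of integration grows with $\rho$ and lies in $u\geqslant1$, where $\sigma u^{\xi-1}$ is positive and nondecreasing in $\sigma$ and $\xi$.

(b) The integral gives $Z(\boldsymbol w)=\sigma((\rho/U)^\xi-1)/\xi$, or $\sigma\log(\rho/U)$ if $\xi=0$. Thus $Z(\boldsymbol w)\geqslant z$ is equivalent to $U\leqslant\rho\,G_{\sigma,\xi}(z)$. By Eq. (A.1), $Z(\boldsymbol w)$ is continuous in $\boldsymbol w$, and it has no atom since it is strictly decreasing in $U$. So $\pi(\boldsymbol w)=\mathbb P(Z(\boldsymbol w)\geqslant t)$ is continuous by bounded convergence.

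(c) We have $\mathbb P(\rho/U\geqslant u)=\rho/u$ for $u\geqslant1$. Taking $u=1$ gives the first component, and Tonelli's theorem gives the other two:

$$\mathbb E[Z_+]=\rho\sigma\int_1^\infty u^{\xi-2}\,\mathrm du,\qquad \mathbb E[Z_+^2]=2\rho\sigma^2\int_1^\infty u^{\xi-1}\int_u^\infty x^{\xi-2}\,\mathrm dx\,\mathrm du.$$

At $(a,b,c)=\boldsymbol\tau(\boldsymbol w)$ we find $ac/b^2-1=1/(1-2\xi)_+>0$. Hence this point is in $\mathcal D$, and $r=(1-2\xi)_+$ in Eq. (3), which gives the last claim. □

We now prove the proposition. Build $Z_1(\cdot),Z_2(\cdot),\dots$ by Eq. (A.1) from one sequence of independent uniform variables, and set

$$\boldsymbol T_n(\boldsymbol w):=\frac1n\sum_{i=1}^n\boldsymbol v(Z_i(\boldsymbol w)).$$

Let $\widehat P_n(\boldsymbol w)$ be the estimator computed from $\boldsymbol T_n(\boldsymbol w)$. Since $\boldsymbol v$ vanishes on $(-\infty,0)$, part (b) and Eq. (2) show that $\widehat P_n(\boldsymbol w)$ has the law of $\widehat P_n$ under any $\mu$ with tail parameter $\boldsymbol w$.

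Suppose that uniform consistency fails. Then there are $\varepsilon>0$ and, for infinitely many $n$, points $\boldsymbol w_n\in\mathcal W$ such that

$$\mathbb P\big(|\widehat P_n(\boldsymbol w_n)-\pi(\boldsymbol w_n)|\geqslant\varepsilon\big)\geqslant\varepsilon.\tag{A.2}$$

By compactness, we may restrict $n$ to a subsequence along which $\boldsymbol w_n\to\boldsymbol w=(\sigma,\xi,\rho)\in\mathcal W$.

For every large integer $j$, the two points $\boldsymbol w_j^\pm:=\big(\sigma\pm\tfrac1j,\ \xi\pm\tfrac1j,\ \min(\rho\pm\tfrac1j,1)\big)$ belong to $\mathbb W$. For $n$ large enough they enclose $\boldsymbol w_n$, so by (a),

$$\boldsymbol T_n(\boldsymbol w_j^-)\leqslant\boldsymbol T_n(\boldsymbol w_n)\leqslant\boldsymbol T_n(\boldsymbol w_j^+).\tag{A.3}$$

By the strong law, almost surely and for all these $j$, the outer terms tend to $\boldsymbol\tau(\boldsymbol w_j^\pm)$. These limits tend to $\boldsymbol\tau(\boldsymbol w)$ as $j\to+\infty$, so $\boldsymbol T_n(\boldsymbol w_n)\to\boldsymbol\tau(\boldsymbol w)$ almost surely. Therefore, almost surely, $\boldsymbol T_n(\boldsymbol w_n)$ eventually lies in $\mathcal D$ and, by (b) and (c),

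$$\widehat P_n(\boldsymbol w_n)-\pi(\boldsymbol w_n)\longrightarrow\pi\big(\Phi(\boldsymbol\tau(\boldsymbol w))\big)-\pi(\boldsymbol w)=0.$$

This contradicts Eq. (A.2). □

Since $\mathbb P(\boldsymbol T_n(\boldsymbol w_n)\notin\mathcal D)\to0$ along the subsequence, the contradiction persists whatever value the estimator takes when the fit is undefined.

### A.3. Proof of Proposition 3

Given $\widehat\mu_n$, the variable $m\widehat P_{n,m}$ is binomial with parameters $m$ and $Q:=p(\widehat\mu_n)$. Hence

$$\mathbb E_\mu\big[(\widehat P_{n,m}-Q)^2\big]=\frac{\mathbb E_\mu[Q(1-Q)]}{m}\leqslant\frac1{4m}.$$

By the triangle inequality, the $L^2(\mathbb P_\mu)$ norm of $\widehat P_{n,m}-p(\mu)$ is at most $1/(2\sqrt m)+\eta_n$ for every $\mu\in\mathcal P$. Markov's inequality gives Eq. (5). □
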